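# THE BEST ORDER OBTAINABLE FROM LINEAR FINITE ELEMENT DATA IN STATE–CONSTRAINED SPARSE ELLIPTIC CONTROL WITH FINITELY MANY CONTROLS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Merino and Nenjer proved an error estimate of order $h^2|\log h|$ for the linear finite element approximation of a sparse elliptic control problem with finitely many controls and pointwise state constraints. We determine how far this order can be improved by any procedure that sees only the stiffness matrix and the load vectors. We assume a polygonal domain, quasi–uniform meshes, a strictly convex cost and a Slater point. Let the diffusion matrix have Hölder regularity $1+\delta$, the potential and the actuators regularity $\gamma$, and the desired state regularity $s$, where $\gamma,\delta,s\ge0$. We construct a postprocessing with error $O(h^{2+\min(\gamma,\delta)}|\log h|+h^{2+s})$. Conversely, suppose that the optimal control is nonzero and a state constraint is active. Then on every sufficiently fine mesh there is a second problem, with uniformly bounded data and the same discretization, whose optimal control differs by at least $ch^{2+\gamma}|\log h|$. The terms containing $\delta$ and $s$ are also sharp, under explicit conditions on the solution.

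**Key words.** Optimal control, sparsity, pointwise state constraints, finite element method, optimal recovery, lower bounds.

**AMS subject classifications.** 49M25, 65N15, 65N30, 41A25.

## 1. Introduction.

When a process is steered by finitely many actuators, a 1–norm in the cost selects those worth switching on, while bounds on the state at a few points protect sensitive locations. For elliptic problems of this type, Merino and Nenjer [10] showed that linear finite elements approximate the optimal control with order $h^2|\log h|$, with Slater's condition as the only constraint qualification. Problems without sparsity had been treated in [11]. The order is called optimal in [10] because it matches the pointwise error of the state equation. In that error the logarithm is known to be necessary on particular meshes [1, 3, 8, 9].

However, the unknown is only a vector, so its accuracy need not be tied to the approximation power of piecewise linear functions. What the discretization loses for good is everything about the data except the stiffness matrix and the load vectors. We therefore ask how far apart the optimal controls of two problems can be when these arrays coincide. No postprocessing can overcome this distance.

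Several ways of raising the order are known. Local averaging [4] and extrapolation [3] rely on structured meshes, and adjoint correction [13] evaluates the exact data again. Our question belongs to optimal recovery [12]. The closest earlier work known to us is that of Werschulz [17, 18]. For a known operator and errors in the energy norm, he showed that a low order Galerkin method may fail to make optimal use of its load vector, and that a spline algorithm succeeds. In our problem the operator is itself known only through the assembled matrix, and the control depends on point values of the states.

We obtain the order
$$h^{2+\min(\gamma,\delta)}|\log h|+h^{2+s}.$$
The upper bound holds on unstructured quasi–uniform meshes and on nonconvex polygons, and it does not saturate as the regularity grows. The lower bounds require no special mesh or special data: they hold at every problem whose solution meets the conditions of Theorem 3.3. When all these conditions hold, the answer in the setting of [10] is as follows.

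- If the desired state is in $L^2(\Omega)$ and is known through its load vector, the best worst–case order is $h^2$.
- If the desired state is known exactly, the best order is $h^{2+\min(\gamma,\delta)}|\log h|$.

In the limiting case of bounded actuators or Lipschitz coefficients, no postprocessing improves on $h^2|\log h|$.

The upper bound rests on a local reconstruction of the full diffusion matrix which reproduces the assembled stiffness matrix exactly. It uses the norming argument of scattered data approximation, cf. [16]. For the lower bounds we use bumps that the discretization cannot see, a device going back to Bakhvalov [2]. We align them with the Hessian of the Green function of an active point, so that each scale between $h$ and $\sqrt h$ contributes equally.

Section 2 introduces the problem, and Section 3 states the main results. The reconstruction is given in Section 4. The upper and lower estimates are derived in Sections 5 and 6. Section 7 treats elements of higher degree, and Section 8 gives a fully discrete version of the postprocessing.

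## 2. The sparse optimal control problem and its stability.

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz polygon and let $x_1,\dots,x_\ell\in\Omega$ be distinct. Fix $\alpha\ge0$, $\beta>0$, $b\in\mathbb R^\ell$ and $\mathcal U_{ad}=\{u\in\mathbb R^M:u_a\le u\le u_b\}$, with $u_a<0<u_b$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $|\cdot|$ for Euclidean norms. The problem is
$$(\mathbf P)\qquad\begin{cases}\min\ \frac12\|y-y_d\|^2+\frac\alpha2|u|^2+\beta\|u\|_1\\ Ay:=-\operatorname{div}(a\nabla y)+a_0y=\sum_{i=1}^Mu_ie_i,\quad y\in H_0^1(\Omega),\\ y(x_j)\le b_j\quad(j=1,\dots,\ell),\qquad u\in\mathcal U_{ad}.\end{cases}$$
Its *data* are $d=(a,a_0,e_1,\dots,e_M,y_d)$, and we call the $e_i$ *actuators*. The bilinear form of $A$ is denoted by $B$.

For $t=k+t'$ with $k\in\mathbb N_0$ and $0<t'\le1$, let $\mathcal C^t$ consist of the restrictions to $\Omega$ of functions in $C^{k,t'}(\mathbb R^2)$. The latter space is normed by the maximum of the usual seminorms. We set $\mathcal C^0=L^\infty(\Omega)$.

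*Hypothesis 2.1.* The matrix $a$ is symmetric and uniformly positive definite, $a_0\ge0$, and for some $\gamma,\delta,s\ge0$,
$$\|d\|_X:=\max_{i,k,l}\big\{\|a_{kl}\|_{\mathcal C^{1+\delta}},\ \|a_0\|_{\mathcal C^\gamma},\ \|e_i\|_{\mathcal C^\gamma},\ \|y_d\|_{\mathcal C^s}\big\}<\infty .\tag{2.1}$$

Throughout, $\mu=\min(\gamma,\delta)$ and $W=W^{2,4/3}(\Omega)\cap H_0^1(\Omega)$. Recall that $W\subset W^{1,4}(\Omega)\subset C^{0,1/2}(\bar\Omega)$.

PROPOSITION 2.2. *(a) The map $A^{-1}:L^{4/3}(\Omega)\to W$ is bounded. If $\Omega$ is convex, so is $A^{-1}:L^2(\Omega)\to H^2(\Omega)$.*

*(b) If $f\in L^\infty(\Omega)$, then $A^{-1}f\in W^{2,4}_{loc}(\Omega)\subset C^{1,1/2}_{loc}(\Omega)$.*

*(c) For some $q>2$, the map $A:W_0^{1,q}(\Omega)\to W^{-1,q}(\Omega)$ is an isomorphism.*

*Proof.* For (a) see [6, Sections 3.2, 4.4 and 5.2], noting that $a$ is Lipschitz and all corner exponents exceed $1/2$. For (b) see [5, Chapters 8 and 9], and for (c) see [7]. ∎

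Let $\zeta_j\in C_c^\infty(\Omega)$ equal one near $x_j$, and put
$$\Phi_j(x)=-\frac{\log|a(x_j)^{-1/2}(x-x_j)|}{2\pi\sqrt{\det a(x_j)}}.$$
The Hessian $D^2\Phi_j$ is homogeneous of degree $-2$ in $x-x_j$ and is invertible at every $x\ne x_j$.

LEMMA 2.3. *There is $R_j\in W$ such that $G_j=\zeta_j\Phi_j+R_j$ satisfies $B(v,G_j)=v(x_j)$ for all $v\in W_0^{1,q}(\Omega)$.*

*Proof.* The field $(a-a(x_j))\nabla(\zeta_j\Phi_j)$ is bounded and its gradient is $O(|x-x_j|^{-1})$. Hence $A(\zeta_j\Phi_j)$ is the Dirac measure at $x_j$ plus a function $F\in L^{4/3}(\Omega)$. Take $R_j=-A^{-1}F$ and use the density of $C_c^\infty(\Omega)$. ∎

Set $y_i=A^{-1}e_i$ and
$$H=[(y_i,y_k)]_{i,k}+\alpha I,\qquad \mathbf c=[(y_i,y_d)]_i,\qquad Z=[y_i(x_j)]_{j,i}.$$
Then $(\mathbf P)$ reduces to
$$\min\big\{J(u)=\tfrac12u^\top Hu-\mathbf c^\top u+\beta\|u\|_1:\ u\in\mathcal U_{ad},\ Zu\le b\big\}.\tag{2.2}$$

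*Hypothesis 2.4.* The matrix $H$ is positive definite, and $Zu^\circ<b$ for some $u^\circ\in\mathcal U_{ad}$.

This covers both cases of [10], namely $\alpha>0$, and $\alpha=0$ with linearly independent actuators. We denote the optimal control by $\bar u=\bar u(d)$ and its state by $\bar y$. The point $x_j$ is *active* if $\bar y(x_j)=b_j$. The index $i$ is *free* if $\bar u_i\notin\{u_{a,i},0,u_{b,i}\}$.

The first estimate in the next lemma is essentially the stability result of [10].

LEMMA 2.5. *Let $(H',\mathbf c',Z')$ be sufficiently close to $(H,\mathbf c,Z)$, with $H'$ symmetric. The corresponding program has a unique solution $\bar u'$, and*
$$|\bar u'-\bar u|\le C\big(|H'-H|+|\mathbf c'-\mathbf c|+|Z'-Z|\big).\tag{2.3}$$
*If no point is active, the last term can be omitted. If $x_j$ is active, then*
$$((Z'-Z)\bar u)_j\le|Z'|\,|\bar u'-\bar u|.\tag{2.4}$$

*Proof.* Hypothesis 2.4 persists, with $(Z'u^\circ)_j\le b_j-\kappa$ for a fixed $\kappa>0$. Thus $\bar u'$ exists, is unique, and has a multiplier $\nu'\ge0$ for the state constraints. Comparing the Lagrangian at $\bar u'$ and at $u^\circ$ gives $\kappa\sum_j\nu_j'\le J'(u^\circ)-J'(\bar u')\le C$.

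The pair $(\bar u',\nu')$ satisfies the optimality system of (2.2) with the original $H$ and $Z$, and with $\mathbf c$ and $b$ replaced by
$$\mathbf c'-(H'-H)\bar u'-(Z'-Z)^\top\nu'\qquad\text{and}\qquad b-(Z'-Z)\bar u'.$$
For fixed $H$ and $Z$, the graph of the solution map $(\mathbf c,b)\mapsto\bar u$ is a finite union of polyhedra. Such maps are locally upper Lipschitz [14], which proves (2.3).

If no point is active at $\bar u$, none is active at $\bar u'$, and we apply (2.3) to the programs without state constraints. Finally, (2.4) follows from $(Z'\bar u')_j\le b_j=(Z\bar u)_j$. ∎

## 3. Approximation from finite element data.

### 3.1. The assembled data.

*Hypothesis 3.1.* The conforming triangulations $\mathcal T_h$ of $\Omega$ are quasi–uniform. That is, for a fixed $c_0>0$, every $T\in\mathcal T_h$ has diameter at most $h$ and contains a disc of radius $2c_0h$, whose centre we call $z_T$.

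Let $Y_h\subset H_0^1(\Omega)$ be the space of continuous piecewise linear functions. Its nodal basis $(\phi_z)$ is indexed by the interior vertices, and $I_h$ denotes nodal interpolation. The *assembled data* are
$$N_hd=\Big([B(\phi_z,\phi_{z'})]_{z,z'},\ [(e_i,\phi_z)]_{i,z},\ [(y_d,\phi_z)]_z\Big).$$
The map $N_h$ is linear. Up to an additive constant in the cost, the discrete problem of [10] depends on $d$ only through $N_hd$.

A *postprocessing* is any map $\mathcal A_h$ that takes $N_hd$ to a vector in $\mathbb R^M$. It may use the mesh and $\alpha,\beta,b,u_a,u_b,x_j$. We require neither continuity nor a bound on its cost. Extrapolation from coarser nested meshes is included, since $N_hd$ determines their assembled data. Define
$$\mathcal R_h(d)=\sup\big\{|\bar u(d')-\bar u(d)|:\ \|d'-d\|_X\le1,\ N_hd'=N_hd\big\},\tag{3.1}$$
where $a'$ is symmetric. Section 5 shows that $\bar u(d')$ is well defined here for small $h$. By the triangle inequality, the worst error of any postprocessing over these $d'$ is at least $\mathcal R_h(d)/2$.

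### 3.2. The main results.

Hypotheses 2.1, 2.4 and 3.1 are assumed from now on. The constants $c,C>0$ and the meaning of "small $h$" may depend on the problem, on $c_0$ and on the polynomial degrees, but not otherwise on the mesh.

THEOREM 3.2. *Fix an integer $m\ge\max(1+\delta,\gamma,s)$. For small $h$ there is a linear map from $N_hd$ to piecewise polynomial data $\hat d$, which depends only on the mesh and $m$ and costs $O(h^{-2})$ operations, such that*
$$|\bar u(\hat d)-\bar u(d)|+\mathcal R_h(d)\le C\big(h^{2+\mu}|\log h|+h^{2+s}\big).\tag{3.2}$$
*If no point is active, the logarithm can be omitted.*

THEOREM 3.3. *The following hold for every mesh with small $h$.*

*(i) If $\bar u\ne0$ and some point is active, then $\mathcal R_h(d)\ge ch^{2+\gamma}|\log h|$.*

*(ii) If $\nabla\bar y(x_j)\ne0$ at some active point, then $\mathcal R_h(d)\ge ch^{2+\delta}|\log h|$.*

*(iii) If the actuators with free indices are linearly independent and outnumber the active points, then $\mathcal R_h(d)\ge ch^{2+s}$.*

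*Each bound is realized by data $d'$ that satisfy Hypotheses 2.1 and 2.4 and have the same element matrices and element load vectors as $d$.*

The condition in (ii) implies the one in (i). So under the conditions in (ii) and (iii), estimate (3.2) is sharp.

*Remark 3.4.* These conditions are compatible. Take two independent actuators and a vector $\bar u$ with both indices free. Change its sign if necessary, and choose $x_1$ with $\bar y(x_1)>0$ and $\nabla\bar y(x_1)\ne0$. Put $\ell=1$ and $b_1=\bar y(x_1)$, and choose a smooth $y_d$ whose two moments $\mathbf c_i$ make $\bar u$ optimal with multiplier one. The solution reported in [10, Example 1] has four free indices and three active points, which is the pattern required in (i) and (iii).

COROLLARY 3.5. *Consider the setting of [10]: $\Omega$ is convex, $0<\gamma,\delta<1$, and $y_d$ is only assumed to lie in $L^2(\Omega)$, whose norm replaces that of $\mathcal C^s$ in (2.1).*

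*(a) Some postprocessing has error $O(h^2)$. Under the condition in (iii), $ch^2\le\mathcal R_h(d)\le Ch^2$.*

*(b) Let $y_d$ be known exactly, so that $y_d'=y_d$ in (3.1). Then some postprocessing has error $O(h^{2+\mu}|\log h|)$. Under the condition in (ii), this is the exact order of $\mathcal R_h(d)$.*

The data $d'$ in Theorem 3.3 depend on the mesh, whereas the estimate of [10] concerns a fixed problem. The bound (i) persists in that sense too.

THEOREM 3.6. *Suppose that $\bar u\ne0$ and that $\bar u$ does not solve the problem without state constraints. Take any sequence of meshes with $h\to0$ and any postprocessings $\mathcal A_h$. Then there is a single $d'$, satisfying Hypotheses 2.1 and 2.4 and differing from $d$ in one actuator, such that*
$$\limsup_{h\to0}\frac{|\mathcal A_h(N_hd')-\bar u(d')|}{h^{2+\gamma}|\log h|}>0 .$$

The proofs are given in Sections 5 and 6.

## 4. Reconstruction of the data.

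A stiffness entry mixes the components of $a$ over several triangles. Nevertheless, a bounded number of entries determines a polynomial matrix stably.

LEMMA 4.1. *There are $K\ge4$ and $C$, depending only on $m$ and $c_0$, with the following property. Let $U\subset\Omega$ be a disc of radius $Kh$, and let $\mathcal V_U$ be the set of vertices in the concentric disc of radius $Kh/2$. For all scalar polynomials $Q$ and symmetric matrix polynomials $P$ of degree at most $m$,*
$$\|Q\|_{L^\infty(U)}\le Ch^{-2}\max_{z\in\mathcal V_U}|(Q,\phi_z)|,\qquad \|P\|_{L^\infty(U)}\le C\max_{z,z'\in\mathcal V_U}|(P\nabla\phi_z,\nabla\phi_{z'})|.$$

*Proof.* Rescale $U$ to the unit disc, so that the mesh size becomes $1/K$. Suppose that $(P\nabla v,\nabla w)=0$ for all smooth $v,w$ supported in the disc of radius $1/2$. Then $\operatorname{div}(P\nabla v)=0$. At a given point of that disc we may choose $\nabla v=0$ and an arbitrary symmetric $D^2v$, so $P=0$.

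The polynomials form a finite–dimensional space. Hence there are finitely many such pairs $(v_n,w_n)$, depending only on $m$, with
$$\|P\|_{L^\infty(U)}\le C_1\max_n|(P\nabla v_n,\nabla w_n)|.$$
Replacing $v_n,w_n$ by their interpolants changes the right–hand side by at most $C_2K^{-1}\|P\|_{L^\infty(U)}$, with $C_2$ independent of $K$. Fix $K\ge\max(4,2C_2)$ and absorb this term. The interpolants are combinations of $O(K^2)$ functions $\phi_z$, $z\in\mathcal V_U$, with bounded coefficients. This proves the second inequality, which is invariant under scaling.

The first inequality follows in the same way from the functionals $(Q,v_n)$. Undoing the scaling produces the factor $h^{-2}$. ∎

For a perturbation $\tilde d=(p,p_0,f_1,\dots,f_M,g)$ of the data, we write
$$\epsilon(\tilde d)=h^{-1}\|p\|_{L^\infty}+\|p_0\|_{L^\infty}+\max_i\|f_i\|_{L^\infty}.$$

PROPOSITION 4.2. *For small $h$ there is a linear map $N_hd\mapsto\hat d$, costing $O(h^{-2})$ operations, such that for all $d$ with symmetric $a$ and $\|d\|_X<\infty$,*
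$$N_h\hat d=N_hd,\qquad \epsilon(\hat d-d)\le Ch^\mu\|d\|_X,\qquad \|\hat y_d-y_d\|_{L^\infty}\le Ch^s\|d\|_X .$$

*Proof.* Let $\|d\|_X\le1$. By the cone property, each $T$ has a disc $U_T\subset\Omega$ of radius $Kh$ within distance $Ch$. The maximum over $T$ of a polynomial of degree $m$ is at most $C$ times its maximum over $U_T$.

*Step 1: actuators and desired state.* On $T$, let $e_i^*$ be the polynomial of degree $m$ whose moments against $\phi_z$, $z\in\mathcal V_{U_T}$, fit those of $e_i$ in the least squares sense. By Lemma 4.1 it is unique.

A Taylor polynomial (zero if $\gamma=0$) approximates $e_i$ on $T\cup U_T$ within $Ch^\gamma$, so it fits the moments within $Ch^{2+\gamma}$. Apply Lemma 4.1 to the difference of the two polynomials. This gives $\|e_i-e_i^*\|_{L^\infty(\Omega)}\le Ch^\gamma$.

For each interior vertex $z$ choose a triangle $T_z$ containing it. Let $\psi_z=3(4\phi_z-1)/|T_z|$ on $T_z$, and $\psi_z=0$ elsewhere. Then $(\psi_z,\phi_{z'})$ equals one for $z=z'$ and zero otherwise. Put
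$$\hat e_i=e_i^*+\sum_z(e_i-e_i^*,\phi_z)\,\psi_z .$$
This function has the load vector of $e_i$, and $\|\hat e_i-e_i\|_{L^\infty}\le Ch^\gamma$. We treat $y_d$ in the same way.

*Step 2: the potential.* Call an interior vertex *deep* if all its neighbours are interior. For deep $z$ we have
$$\sum_{z'}B(\phi_z,\phi_{z'})=(a_0,\phi_z),$$
so this moment is known. All vertices in $\mathcal V_{U_T}$ are deep. Repeat Step 1, summing the correction over deep vertices only. We obtain $\hat a_0$ with $\|\hat a_0-a_0\|_{L^\infty}\le Ch^\gamma$ and $(a_0-\hat a_0,\phi_z)=0$ for deep $z$.

*Step 3: the diffusion matrix.* The known numbers $B(\phi_z,\phi_{z'})-(\hat a_0\phi_z,\phi_{z'})$ equal $(a\nabla\phi_z,\nabla\phi_{z'})+O(h^{2+\gamma})$. For each $T$, fit a symmetric matrix polynomial to those with $z,z'\in\mathcal V_{U_T}$. As in Step 1, Lemma 4.1 shows that the resulting piecewise polynomial $a^*$ satisfies
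$$\|a-a^*\|_{L^\infty}\le C(h^{1+\delta}+h^{2+\gamma})\le Ch^{1+\mu}.$$

It remains to remove the residual
$$S_{zz'}=B(\phi_z,\phi_{z'})-(a^*\nabla\phi_z,\nabla\phi_{z'})-(\hat a_0\phi_z,\phi_{z'})=O(h^{1+\mu}).$$
Let $S_z=\sum_{z'}S_{zz'}$. For $v\in Y_h$,
$$\sum_{z,z'}S_{zz'}v(z)v(z')=\sum_zS_zv(z)^2-\sum_{\{z,z'\}}S_{zz'}\big(v(z)-v(z')\big)^2,\tag{4.1}$$
where the last sum runs over the edges joining interior vertices.

By Step 2, $S_z=0$ for deep $z$. Every other $z$ has a boundary neighbour $z'$, and then $v(z)^2=(v(z)-v(z'))^2$. Thus (4.1) is a combination of squared edge differences with coefficients $O(h^{1+\mu})$. If $T$ contains the edge $\{z,z'\}$, then
$$\big(v(z)-v(z')\big)^2=\int_T\nabla v^\top\,\frac{(z-z')(z-z')^\top}{|T|}\,\nabla v\,dx,$$
and the matrix in this integral is bounded independently of $h$.

Consequently (4.1) equals $(a^{**}\nabla v,\nabla v)$ for a piecewise constant symmetric matrix $a^{**}=O(h^{1+\mu})$. Put $\hat a=a^*+a^{**}$. By polarization, $(\hat a,\hat a_0)$ reproduces the stiffness matrix. All steps are linear and take bounded work per triangle. ∎

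## 5. Derivation of the upper estimate.

The next lemma requires no smoothness of the perturbation, and it uses $y_d$ only through its $L^2$ norm.

LEMMA 5.1. *Let $d'=d+\tilde d$, where $\tilde d=(p,p_0,f_1,\dots,f_M,g)$, $p$ is symmetric and $N_h\tilde d=0$. Put $\epsilon=\epsilon(\tilde d)$, and suppose that $\epsilon+\|g\|$ is bounded independently of $h$. For small $h$, the state equation of $d'$ is uniquely solvable, its states are continuous, and*
$$|H'-H|\le C\epsilon h^2,\qquad|\mathbf c_i'-\mathbf c_i|\le C\epsilon h^2+|(g,y_i-I_hy_i)|,\qquad|Z'-Z|\le C\epsilon h^2|\log h| .$$

*Proof. Linearization.* The form $\tilde B=B'-B$ vanishes on $Y_h\times Y_h$, and each $f_i$ is orthogonal to $Y_h$. With the Scott–Zhang operator $\Pi$ [15] we can therefore write
$$\tilde B(v,w)=\tilde B(v-\Pi v,w)+\tilde B(\Pi v,w-\Pi w),\qquad (f_i,w)=(f_i,w-\Pi w).$$
For $r\in\{2,q\}$, with conjugate exponent $r'$, this gives
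$$|\tilde B(v,w)|\le C\epsilon h\|v\|_{W^{1,r}_0}\|w\|_{W^{1,r'}_0},\qquad|(f_i,w)|\le C\epsilon h\|w\|_{W_0^{1,r'}}.\tag{5.1}$$
For small $h$, it follows that $B'$ is uniformly coercive and that $A'$ is uniformly invertible on $W_0^{1,q}(\Omega)$. Moreover,
$$\|y_i'-y_i\|_{W^{1,q}}\le C\epsilon h.\tag{5.2}$$
Since $B(y_i'-y_i,w)=(f_i,w)-\tilde B(y_i',w)$, we obtain
$$B(y_i'-y_i,w)=E_i(w)+O\big(\epsilon^2h^2\|w\|_{W_0^{1,q'}}\big),\qquad E_i(w):=(f_i,w)-\tilde B(y_i,w).\tag{5.3}$$
Using $N_h\tilde d=0$ once more, we have for every $w_h\in Y_h$
$$E_i(w)=(f_i,w-w_h)-\tilde B(y_i-I_hy_i,w)-\tilde B(I_hy_i,w-w_h).\tag{5.4}$$

*Regular test functions.* For $w\in W$ take $w_h=I_hw$. Every $v\in W$ satisfies
$$\|v-I_hv\|_{L^{4/3}}+h\|\nabla(v-I_hv)\|_{L^{4/3}}\le Ch^2\|v\|_W,\qquad\|v\|_{W^{1,4}}+\|I_hv\|_{W^{1,4}}\le C\|v\|_W.$$
Hölder's inequality with exponents $4/3$ and $4$ in (5.4) yields
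$$|E_i(w)|\le C\epsilon h^2\|w\|_W.\tag{5.5}$$
Taking $w=A^{-1}\varphi$ in (5.3), we find $|(y_i'-y_i,\varphi)|\le C\epsilon h^2\|\varphi\|$. Thus $\|y_i'-y_i\|\le C\epsilon h^2$. This proves the estimates for $H'$ and $\mathbf c'$, because $(g,I_hy_i)=0$.

*The Green function.* For $w=G_j$, the left–hand side of (5.3) is $Z'_{ji}-Z_{ji}$. By Lemma 2.3 and (5.5), it remains to bound $E_i(w)$ for $w=\zeta_j\Phi_j$.

Choose $\lambda\in C^\infty(\mathbb R^2)$ with $\lambda(\xi)=\log|\xi|$ for $|\xi|\ge1$. Define $w^*$ by replacing $\log|\xi|$ with $\log h+\lambda(\xi/h)$ in the formula for $w$, where $\xi=a(x_j)^{-1/2}(x-x_j)$. By scaling,
$$\|w-w^*\|_{L^1}+h\|\nabla(w-w^*)\|_{L^1}\le Ch^2,\qquad|D^nw^*(x)|\le C_n(|x-x_j|+h)^{-n}\quad(n\ge1).$$
Hence $w_h=I_hw^*$ satisfies
$$\|w-w_h\|_{L^1}+h\|\nabla(w-w_h)\|_{L^1}\le Ch^2+Ch^2\int_\Omega\frac{dx}{(|x-x_j|+h)^2}\le Ch^2|\log h|.\tag{5.6}$$

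Near $\operatorname{supp}\zeta_j$, the state $y_i$ belongs to $W^{2,4}$, and $I_hy_i$ is bounded in $W^{1,\infty}$. By (5.6), the first and third terms of (5.4) are at most $C\epsilon h^2|\log h|$. The second is at most $C\epsilon h^2\|w\|_{W^{1,4/3}}$, and this norm is finite. ∎

*Proof of Theorem 3.2.* Take $\hat d$ from Proposition 4.2. The perturbation $\hat d-d$ lies in the kernel of $N_h$ and satisfies
$$\epsilon\le Ch^\mu,\qquad\|g\|_{L^\infty}\le Ch^s.$$
If $d'$ is as in (3.1), the reconstruction of $d'-d$ is zero by linearity. Proposition 4.2 then gives the same two bounds for $d'-d$.

In both cases $|(g,y_i-I_hy_i)|\le Ch^{2+s}$, since $y_i\in W$. Lemmas 5.1 and 2.5 now give (3.2), as well as the statement for problems without active points. ∎

## 6. Derivation of the lower estimates.

Fix $\chi\ge0$, smooth, supported in the unit disc and with integral one. Put $\varrho=c_0h$ and $\chi_T(x)=\chi((x-z_T)/\varrho)$. For $t\ge0$ and an integer $n\ge1$, a *bump sum of type $(t,n)$* is a function
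$$f=c_1\varrho^{t+n}(-1)^n\sum_T\sigma_T\,\partial^{\omega_T}\chi_T,\qquad\sigma_T\in\{-1,0,1\},\quad|\omega_T|=n .$$
The bumps have disjoint supports, so $|D^kf|\le C_kc_1\varrho^{t-k}$ for all $k$. We can therefore fix $c_1>0$, independently of the mesh, so that $\|f\|_{\mathcal C^t}\le1$. Integration by parts gives
$$(f,F)=c_1\varrho^{t+n}\sum_T\sigma_T(\chi_T,\partial^{\omega_T}F).\tag{6.1}$$

Each bump is orthogonal to the polynomials of degree less than $n$. For $n=2$, adding $f$ to $e_i$ or $y_d$ changes no element load vector. For $n=1$, adding $\pm fI$ to $a$ changes no element matrix. By Lemma 5.1, these perturbations preserve our hypotheses when $h$ is small.

LEMMA 6.1. *Suppose that $F=\Psi+F_0$ near $x_j$, where $F_0\in W^{n,1}$ and $\Psi$ is smooth away from $x_j$. Suppose also that $D^n\Psi$ is homogeneous of degree $-2$ in $x-x_j$ and nowhere zero. For small $h$ there is a bump sum $f$ of type $(t,n)$, supported in $\{h<|x-x_j|<\sqrt h\}$, with*
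$$(f,F)\ge ch^{t+n}|\log h|.$$
*The bumps may be required to avoid finitely many given segments. This affects how small $h$ must be, but not $c$.*

*Proof.* Let $r_T=|z_T-x_j|$. By homogeneity and continuity there is a constant $L\ge2$ such that, whenever $r_T\ge Lh$, some choice of $\omega_T$ and $\sigma_T=\pm1$ gives
$$\sigma_T\,\partial^{\omega_T}\Psi\ge cr_T^{-2}\quad\text{on }\operatorname{supp}\chi_T .$$
Make this choice if $Lh\le r_T\le\sqrt h/2$, and put $\sigma_T=0$ otherwise.

The selected triangles cover the annulus $(L+1)h\le|x-x_j|\le\sqrt h/2-h$. Comparison with the integral of $|x-x_j|^{-2}$ over this annulus shows that
$$\sum_{\sigma_T\ne0}\varrho^2r_T^{-2}\ge c|\log h|.\tag{6.2}$$
The contribution of $F_0$ to the sum in (6.1) is bounded by $C\|D^nF_0\|_{L^1}$. This proves the first assertion.

A segment meets $O(r/h)$ triangles with $r\le r_T\le2r$, for $r\ge h$. Summing over dyadic $r$, we see that omitting these triangles lowers (6.2) by $O(1)$ for each segment. ∎

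*Proof of Theorem 3.3.*

(i) Let $x_j$ be active and $\bar u_i\ne0$. By Lemma 2.3 we can apply Lemma 6.1 with $F=G_j$, $\Psi=\Phi_j$ and $(t,n)=(\gamma,2)$. Replace $e_i$ by $e_i+\operatorname{sign}(\bar u_i)f$. Then
$$((Z'-Z)\bar u)_j=|\bar u_i|\,(f,G_j)\ge c\,|\bar u_i|\,h^{2+\gamma}|\log h|,\tag{6.3}$$
and (2.4) gives the claim.

(ii) Let $\xi=\nabla\bar y(x_j)\ne0$. Near $x_j$, decompose $F=\nabla\bar y\cdot\nabla G_j$ into
$$\Psi=\xi\cdot\nabla\Phi_j,\qquad F_0=(\nabla\bar y-\xi)\cdot\nabla\Phi_j+\nabla\bar y\cdot\nabla R_j .$$
The gradient $\nabla\Psi=D^2\Phi_j\,\xi$ is homogeneous of degree $-2$ and nowhere zero. Put $r=|x-x_j|$. Proposition 2.2(b) gives $|\nabla\bar y-\xi|\le Cr^{1/2}$, and hence
$$|\nabla F_0|\le C\big(|D^2\bar y|\,(r^{-1}+|\nabla R_j|)+r^{-3/2}+|D^2R_j|\big).$$
This is integrable near $x_j$, since $D^2\bar y\in L^4_{loc}$ and $r^{-1}\in L^{4/3}$.

Apply Lemma 6.1 with $(t,n)=(1+\delta,1)$, and replace $a$ by $a-fI$. Here $\epsilon\le Ch^\delta$, so (5.3) yields
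$$((Z'-Z)\bar u)_j=(f,\nabla\bar y\cdot\nabla G_j)+O(h^{2+2\delta})\ge ch^{2+\delta}|\log h| .$$
Again we conclude by (2.4).

(iii) There is a vector $v\ne0$, supported on the free indices, with $(Zv)_j=0$ at all active points. Its state $y_v=\sum_iv_iy_i$ is a nonzero element of $W$. Hence $F=\partial^\omega y_v$ is not identically zero for some $|\omega|=2$.

Put $\Sigma_h(F)=\sum_T|(\chi_T,F)|$. For $F_1\in C(\bar\Omega)$, Riemann sums give $\liminf_{h\to0}\Sigma_h(F_1)\ge c_0^2\|F_1\|_{L^1}$. Moreover,
$$|\Sigma_h(F)-\Sigma_h(F_1)|\le\|\chi\|_{L^\infty}\|F-F_1\|_{L^1}.$$
By density, $\Sigma_h(F)\ge c$ for small $h$. By (6.1), there is a bump sum $g$ of type $(s,2)$ with $(g,y_v)\ge ch^{2+s}$.

Replace $y_d$ by $y_d+g$. This leaves $H$ and $Z$ unchanged, and $\bar u'\to\bar u$ by Theorem 3.2. For small $h$, the directions $\pm v$ are feasible at both $\bar u$ and $\bar u'$, and the free components have the same signs at both points. The derivatives of the two costs in the direction $v$ therefore vanish. Subtracting them, we get
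$$v^\top H(\bar u'-\bar u)=(g,y_v)\ge ch^{2+s}.\qquad∎$$

*Proof of Corollary 3.5.* In (a), let $\hat y_d$ be the $L^2$ projection of $y_d$ onto $Y_h$. Convexity of $\Omega$ gives $|(g,y_i-I_hy_i)|\le Ch^2\|g\|$. In (b), let $\hat y_d=y_d$, so that $g=0$. The upper bounds follow as in Theorem 3.2.

The proof of Theorem 3.3 uses only $y_d\in L^2(\Omega)$. For (a) we take $s=0$ in (iii) and scale $g$ so that $\|g\|\le1$. For (b) we use (i) and (ii), which do not change $y_d$. ∎

*Proof of Theorem 3.6.* Fix $i$ with $\bar u_i\ne0$. For $F\in\mathcal C^\gamma$, let $d_F$ be obtained by replacing $e_i$ with $e_i+F$. The triple $(H,\mathbf c,Z)$ depends continuously on $F$ in the $L^2$ norm.

The solution without state constraints strictly violates one of them, and this persists under small perturbations. Together with Lemma 2.5, this gives $\eta_0>0$ such that, for $\|F\|\le\eta_0$:

- $d_F$ satisfies our hypotheses, its matrix $Z$ is uniformly bounded, and $\bar u(d_F)$ is continuous in $F$;
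- $|\bar u_i(d_F)|\ge|\bar u_i|/2$, and some point is active.

We construct mesh sizes $h_n$ from the given sequence, functions $F_n$ and numbers $\eta_n>0$, starting from $F_0=0$. Write $t_n=h_n^{2+\gamma}|\log h_n|$.

At step $n$, choose a point that is active for $d_{F_{n-1}}$. Let $f_n$ be the signed bump sum from the proof of (i) on $\mathcal T_{h_n}$, with bumps that avoid all edges of $\mathcal T_{h_1},\dots,\mathcal T_{h_{n-1}}$. Since $\|f_n\|\le C\sqrt{h_n}$, we can take $h_n\le2^{-n}$ so small that $f_n$ has support disjoint from the earlier ones and
$$\|f_n\|\le2^{-n}\min(\eta_0,\dots,\eta_{n-1}).$$
The Green functions do not depend on $n$. So (6.3) and (2.4) give
$$|\bar u(d_{F_{n-1}+f_n})-\bar u(d_{F_{n-1}})|\ge4ct_n,$$
with $c$ independent of $n$.

These two problems have the same assembled data on $\mathcal T_{h_n}$. We can thus choose $F_n\in\{F_{n-1},F_{n-1}+f_n\}$ on which $\mathcal A_{h_n}$ has error at least $2ct_n$. Then choose $\eta_n$ such that $\|F-F_n\|\le\eta_n$ implies $|\bar u(d_F)-\bar u(d_{F_n})|\le ct_n$.

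Let $F=\lim F_n$. The supports are disjoint, so at most two summands contribute to any Hölder quotient. Hence $\|F\|_{\mathcal C^\gamma}\le2$. Also $\|F-F_n\|\le\eta_n$ for all $n\ge0$.

Every bump added after step $n$ lies inside a triangle of $\mathcal T_{h_n}$ and annihilates affine functions. Therefore $N_{h_n}d_F=N_{h_n}d_{F_n}$. It follows that the error of $\mathcal A_{h_n}$ on $d'=d_F$ is at least $ct_n$ for every $n$. ∎

## 7. Comments on elements of higher degree.

One might expect the assembled data of higher order elements to determine the control much more accurately. Under the condition in Theorem 3.3(i), with $\gamma\le\delta$ and $y_d$ known, they gain exactly the logarithm.

PROPOSITION 7.1. *Define $\mathcal R_h^{(k)}(d)$ as in (3.1), with $y_d'=y_d$ and with the assembled data of Lagrange elements of a fixed degree $k\ge2$. For small $h$ we have $\mathcal R_h^{(k)}(d)\le Ch^{2+\mu}$. If $\bar u\ne0$ and some point is active, then also $\mathcal R_h^{(k)}(d)\ge ch^{2+\gamma}$.*

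*Proof.* The new space contains $Y_h$, so Proposition 4.2 still gives $\epsilon\le Ch^\mu$. In (5.4) we may now take the quadratic interpolant of $w^*$ for $w_h$. The integral term in (5.6) becomes
$$Ch^3\int_\Omega(|x-x_j|+h)^{-3}\,dx\le Ch^2,$$
which proves the upper bound.

The tensor $D^{k+1}\Phi_j$ is homogeneous of degree $-k-1$. It is nowhere zero, as differentiation along rays shows. Take a single bump $f$ of type $(\gamma,k+1)$ in a triangle $T$ with $Lh\le r_T\le2Lh$, for a large fixed $L$. It leaves the assembled data of degree $k$ unchanged.

With suitable $\omega_T$ and $\sigma_T$, formula (6.1) gives $(f,\Phi_j)\ge ch^{2+\gamma}$. Two integrations by parts give
$$|(f,R_j)|\le Ch^{2+\gamma}\|D^2R_j\|_{L^1(T)}=o(h^{2+\gamma}).$$
We conclude as in (6.3). ∎

All our lower bounds concern data assembled on quasi–uniform meshes. They do not apply to methods that integrate the exact data against other test functions.

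## 8. Numerical realization.

The vector $\bar u(\hat d)$ is defined through exact solutions of the reconstructed state equation. In the setting of Corollary 3.5, these can be replaced by one linear system with $O(h^{-2}|\log h|)$ unknowns and $M$ right–hand sides.

Let $\tau=h^{3q/(q-2)}$, and let $r(x)$ be $\tau$ plus the distance from $x$ to the set formed by the corners and the points $x_j$. Let $V\subset H_0^1(\Omega)$ be the space of quadratic elements on a shape–regular mesh of local size comparable to $hr(x)$. Its dimension is $O(h^{-2}|\log h|)$.

Let $y_i^V\in V$ be the Galerkin approximations of the states $\hat y_i$ of $\hat d$, and let $\theta_j$ be a standard mollifier of radius $\tau$ centred at $x_j$. Define $u^V$ as the solution of (2.2) with
$$H^V=[(y_i^V,y_k^V)]+\alpha I,\qquad\mathbf c^V=[(y_i^V,\hat y_d)],\qquad Z^V=[(y_i^V,\theta_j)].$$

PROPOSITION 8.1. *In the setting of Corollary 3.5 and for small $h$, we have $|u^V-\bar u|\le Ch^2$ in case (a), and $|u^V-\bar u|\le Ch^{2+\mu}|\log h|$ in case (b).*

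*Proof.* All distances to $V$ are taken in $H^1(\Omega)$.

*The states.* At distance $t$ from the nearest corner we have $|y_i|\le Ct^{1/2}$. The scaled interior and boundary Schauder estimates [5, Chapter 6] bound the local $\mu$–Hölder seminorm of $D^2y_i$ by $Ct^{-3/2-\mu}$. Where $t\ge\tau$, the gradient of the interpolation error is thus at most $Ch^{1+\mu}t^{-1/2}$, and $t^{-1/2}$ is square integrable. The remaining triangles contribute at most $Ch\tau\|y_i\|_{H^2}$. Together with (5.2), this gives
$$\operatorname{dist}(\hat y_i,V)\le Ch^{1+\mu}.$$

*The dual solutions.* For $w=A^{-1}\varphi$ we have $\operatorname{dist}(w,V)\le Ch\|rD^2w\|\le Ch\|\varphi\|$. For $\varphi=\theta_j$, apply the $H^2$ estimate to $\tau w$ and to the two components of $(x-x_j)w$. This gives
$$\|rD^2w\|\le C(1+\|w\|_{H^1})\le C|\log h|^{1/2},$$
because $\|\theta_j\|_{H^{-1}}\le C|\log\tau|^{1/2}$. By (5.1), the solution $\hat w=\hat A^{-1}\varphi$ satisfies $\|\hat w-w\|_{H^1}\le Ch\|w\|_{H^1}$. So the same bounds hold for its distance to $V$.

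*Conclusion.* Galerkin orthogonality gives
$$|(\hat y_i-y_i^V,\varphi)|\le C\operatorname{dist}(\hat y_i,V)\operatorname{dist}(\hat w,V).$$
Hence $\|\hat y_i-y_i^V\|\le Ch^{2+\mu}$ and $|(\hat y_i-y_i^V,\theta_j)|\le Ch^{2+\mu}|\log h|^{1/2}$.

Finally, $\hat y_i$ is bounded in $W^{1,q}(\Omega)$, so
$$|(\hat y_i,\theta_j)-\hat y_i(x_j)|\le C\tau^{1-2/q}=Ch^3 .$$
Adding these errors to those of Lemma 5.1 and applying (2.3) completes the proof. ∎
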